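# Sizing Hidden Causes for Pairs and Triplets

Claude

*Autonomous unpublished manuscript*

A hidden cause with sufficiently many values can account for any dependencies among $n$ binary variables. This paper asks how many values are needed, in the worst case, to reproduce exactly all joint probabilities of order at most $r$. For a single cause and $r=2$, the answer is $n(n+1)/2$ whenever $n\ge10$. We show that noise changes the order of growth. If each variable is inverted independently with probability $\delta\le1/4$, then for $r=2$ and $r=3$ the answer is $\min\{n^r,\,n^{r-1}/\delta^2\}$, up to powers of $\log n$. Any fixed amount of noise thus saves almost a factor of $n$, although the fit is still required to be exact. The lower bound holds for every fixed $r\ge2$. When $\delta$ is below a suitable negative power of $\log n$, it also holds for causal trees of arbitrary topology.

## 1. INTRODUCTION: HIDDEN CAUSES, LOW-ORDER DEPENDENCIES, AND NOISE

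Suppose that a clinic has recorded how often each of $n$ symptoms occurs alone, in pairs, and in triplets. To explain the records, it draws up a list of underlying conditions, within each of which the symptoms occur independently. How long must the list be?

Two estimates suggest themselves. There are on the order of $n^r$ probabilities of order at most $r$, and Carathéodory's theorem shows that one condition per probability is enough. On the other hand, each condition carries $n+1$ adjustable parameters, so one might hope to manage with about $n^{r-1}$. The obstacle is that these parameters must themselves be probabilities.

Pearl and Tarsi (1986) analyzed this obstacle for three variables and a two-valued cause. Their Theorem 2 characterizes the second-order dependencies that such a cause can reproduce. For more variables they pointed to two ways of enlarging the model. One is to give the cause more values, as in the latent structure analysis of Lazarsfeld (1950). The other is to arrange several causes in a tree. We determine how far either enlargement must go before it can fit every instance.

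Without noise, the larger estimate is correct. For a single cause and $r=2$, exactly $n(n+1)/2$ values are needed once $n\ge10$. Now suppose that each symptom is misreported independently with probability $\delta\le 1/4$. We prove that

$$O(n\,\delta^{-2}\log^2 n)\quad\text{and}\quad O(n^2\delta^{-2}\log^3 n)$$

values suffice to reproduce the pair and triplet probabilities of the reports, respectively. We also construct examples showing that, up to logarithmic factors, the better of this bound and Carathéodory's is optimal. If $\delta\le c(\log n)^{-(r+3)/2}$, the same examples force a cause of that size in every tree.

Related questions have been studied in several settings. The Carathéodory bound underlies the small sample spaces of Koller and Megiddo (1994) and the cubature theorem of Tchakaloff (1957). It is nearly attained for completely positive matrices (Bomze *et al.*, 2015) and for truncated moment problems (di Dio and Kummer, 2021). Our noise-free argument uses the same device of a nonnegative polynomial with isolated zeros, here a hypermetric inequality (Deza and Laurent, 1997). Montúfar (2013) used isolated support points to bound the number of components needed for an entire distribution, and Glasser *et al.* (2019) gave state lower bounds for hidden Markov chains.

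Smaller representations were known when one of our requirements is dropped. Second moments can be matched with $n+1$ nodes whose positions are unrestricted (Stroud, 1971). They can be approximated within a factor $1+\epsilon$, in the semidefinite order, by $O(n/\epsilon^2)$ of the original points (Batson *et al.*, 2012). We know of no earlier bound of smaller order than $n^r$ for an exact fit, with admissible parameters, to an arbitrary noisy distribution.

Our upper bound draws on two general ideas: moving nodes to attain a parameter count, as in Bondarenko *et al.* (2013), and selecting directions by the curvature of a potential, as in Pesenti and Vladu (2023). The lower bound is an encoding argument of the kind used for cut sparsifiers by Andoni *et al.* (2016).

Section 2 fixes terminology. Section 3 settles the noise-free case for a single cause. Section 4 proves the upper bound under noise, and Section 5 the lower bound. Section 6 describes what remains open. The auxiliary lemmas are proved in two appendices.

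## 2. DEFINITIONS AND ELEMENTARY BOUNDS

The visible variables $x_1,\ldots,x_n$ take values $\pm1$. We recode them as $0,1$ when convenient. Write $x^S=\prod_{i\in S}x_i$, and let $\mathcal P_r$ be the space of multilinear polynomials of degree at most $r$. Put

$$D=\dim\mathcal P_r=\sum_{j=0}^r\binom nj,\qquad J=\dim\mathcal P_{r-1}.$$

Two distributions *agree to order $r$* if they have the same marginal on every set of at most $r$ variables. Equivalently, they give the same expectation to every member of $\mathcal P_r$. Throughout, $r\ge2$ is fixed, $n\ge r$, logarithms are natural, and unspecified constants depend only on $r$.

A *star with $\lambda$ classes* is a distribution

$$Q(x)=\sum_{w=1}^{\lambda}p_w\prod_{i=1}^n\frac{1+a_{w,i}x_i}{2},\qquad p_w\ge0,\quad \sum_wp_w=1,\quad a_w\in[-1,1]^n.$$

The index $w$ is the value of the hidden cause. For multilinear $g$,

$$E_Q\,g=\sum_wp_w\,g(a_w).\tag{1}$$

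A *$\lambda$-valued causal tree* is a finite tree whose leaves are the visible variables and whose internal nodes are hidden variables with at most $\lambda$ values each. Its joint distribution is the product of a distribution at a root and, for each other node, a conditional distribution given its parent. In particular, the branches at an internal node are independent given the value of that node. Neither the degrees nor the number of hidden nodes are restricted.

For $0\le\delta\le1/4$, a distribution is *$\delta$-noisy* if it arises from some distribution on $\{-1,1\}^n$ by inverting each variable independently with probability $\delta$.

Let $\operatorname{star}_r(n,\delta)$ be the least $\lambda$ such that every $\delta$-noisy distribution agrees to order $r$ with some star with $\lambda$ classes. Define $\operatorname{tree}_r(n,\delta)$ in the same way for $\lambda$-valued causal trees, whose topology may depend on the distribution. A star is a tree, so $\operatorname{tree}_r\le\operatorname{star}_r$.

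The two estimates of the introduction take the form

$$\frac{D}{n+1}\le\operatorname{star}_r(n,\delta)\le D-1.\tag{2}$$

For the left inequality, note that noise multiplies $E\,x^S$ by $(1-2\delta)^{|S|}\ne0$. The vectors $(E\,x^S)_{1\le|S|\le r}$ of $\delta$-noisy distributions therefore fill a neighborhood of the origin in $\mathbb R^{D-1}$. A polynomial map with $\lambda(n+1)-1<D-1$ parameters cannot cover that neighborhood.

The right inequality follows from a theorem of Fenchel (1929): every point in the convex hull of a compact connected subset of $\mathbb R^N$ is a convex combination of $N$ points of that subset. We apply it to $\{(a^S)_{1\le|S|\le r}:a\in[-1,1]^n\}$.

## 3. STARS WITHOUT NOISE

In this section the variables take values $0,1$. Suppose that a quadratic polynomial is nonnegative on the cube, and that its zero set $Z$ contains no two points differing in just one coordinate. Let $P$ be supported on $Z$.

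A star that agrees with $P$ to order two gives the polynomial expectation zero, so it too is supported on $Z$. The support of each class is a subcube. Hence every class of positive weight is a single point of $Z$.

For example, take $(\sum_i x_i-r)^2$, and let $P$ be uniform on the vectors with exactly $r$ ones. Agreement to order $r$ forces each of these vectors to appear. Thus

$$\operatorname{star}_r(n,0)\ge\binom nr.\tag{3}$$

For $r=2$ we can close the gap between (2) and (3). Let $n\ge10$, and divide the variables into a group $A$ of size $n-4$ and a group $B$ of size $4$. Let $N_A$ and $N_B$ count the ones in each group, and set

$$f=2N_A+3N_B-12.\tag{4}$$

The quadratic $f(f-1)$ is nonnegative because $f$ is an integer. Inverting one variable changes $f$ by $2$ or $3$, so the zero set $Z$ contains no adjacent points. Appendix I proves the following.

**LEMMA 1.** *Every member of $\mathcal P_2$ that vanishes on $Z$ equals, on the cube, a constant multiple of $f(f-1)$.*

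It follows that the vectors $(x^S)_{|S|\le2}$, $x\in Z$, span a space of dimension $D-1$. The cone they generate has interior in that space, so it is not covered by the finitely many subspaces spanned by $D-2$ of them. Some distribution on $Z$ therefore requires $D-1$ classes. Together with (2), this gives:

**THEOREM 1.** *For every $n\ge10$,*

$$\operatorname{star}_2(n,0)=\frac{n(n+1)}2 .$$

## 4. A CLASS-REDUCTION PROCEDURE FOR NOISY DISTRIBUTIONS

The classes in Section 3 were pinned to corners of the cube. Noise pulls them inward and leaves them room to move. We shall show that this room is enough to eliminate most of them.

Two preliminary facts, proved in Appendix I, let us repair very small errors exactly. The first sets aside a little probability mass. The second uses that mass to cancel the errors.

**LEMMA 2.** *Let $P$ be $\delta$-noisy with $\delta>0$, and put $\epsilon=\delta^r/D$. There is a nonnegative measure $\sigma$ on $\{-(1-\delta),\,1-\delta\}^n$ such that*

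$$E_P\,g=\int g\,d\sigma+\epsilon\,g(0)\qquad\text{for all }g\in\mathcal P_r.$$

**LEMMA 3.** *Suppose that $|z_S|\le1/(4J^2)$ for $1\le|S|\le r$. Then some star with at most $2^{r-1}J$ classes has $E\,x^S=z_S$ for all these $S$.*

For the rest of this section $r\in\{2,3\}$. We assume $\delta\ge1/n$, since otherwise (2) is stronger than the bound we are proving.

Take $\sigma$ from Lemma 2. Its mass is $1-\epsilon$. Write $\sigma_S=\int a^S\,d\sigma(a)$ for $|S|\le r$. By Carathéodory's theorem for cones, we may assume that $\sigma$ has at most $D$ support points. Set

$$\tau=\frac{\epsilon}{8J^2},\qquad \theta=\frac{\tau}{2D},\qquad \Lambda=\frac{8\sqrt D}{\tau^2},\qquad \beta=\frac1\delta\log\!\left(5n\sqrt{D/\theta}\right).$$

Then $\log(1/\theta)=O(\log n)$ and $1\le\beta=O(\delta^{-1}\log n)$.

### 4.1. The Quantity to Be Minimized

Define

$$\Phi(a)=1+\frac1{2n}\sum_{i=1}^n\left(e^{\beta(a_i-1+\delta)}+e^{\beta(-a_i-1+\delta)}\right).$$

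This function is at most $2$ on the support of $\sigma$, and it exceeds $2\sqrt{D/\theta}$ on the boundary of $[-1,1]^n$. For every vector $e$ with $\|e\|_\infty\le2$,

$$|\nabla\Phi\cdot e|\le2\beta\Phi,\qquad \nabla^2\Phi[e,e]\le4\beta^2\Phi.\tag{5}$$

For weights $p_1,\ldots,p_D\ge0$ and points $a_1,\ldots,a_D\in[-1,1]^n$, put

$$R_S=\sum_wp_wa_w^S-\sigma_S,\qquad G=\sum_w\sqrt{p_w}\,\Phi(a_w)+\Lambda\sum_{|S|\le r}R_S^2.\tag{6}$$

The square roots favor concentrating the weight on few classes. The factor $\Phi$ keeps those classes away from the boundary.

The function $G$ is continuous, and the term $S=\emptyset$ makes its sublevel sets bounded. It therefore attains a minimum, and we fix a minimizer. The measure $\sigma$ is a competitor, so the Cauchy–Schwarz inequality gives $G\le2\sqrt D$. In particular,

$$|R_S|\le\tau/2\quad\text{for all }|S|\le r,\tag{7}$$

and every $p_w$ is at most $2$.

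Call $w$ *heavy* if $p_w\ge\theta$. A heavy class has $\Phi(a_w)\le2\sqrt{D/\theta}$, so $a_w$ lies in the open cube. Its weight and position may thus be varied in any direction.

Define the fixed polynomial

$$q(a)=-2\Lambda\sum_{|S|\le r}R_S\,a^S,$$

using the values of $R_S$ at the minimizer, and write $q_v=q(a_v)$. The first derivatives of $G$ vanish at every heavy class $v$, which gives

$$q_v=\frac{\Phi(a_v)}{2\sqrt{p_v}},\qquad \nabla q(a_v)=\frac{\nabla\Phi(a_v)}{\sqrt{p_v}}.\tag{8}$$

Using (5), together with $\Phi\ge1$, $\theta\le p_v\le2$ and $\sqrt{p_v}\,\Phi(a_v)\le2\sqrt D$, we obtain

$$\frac13\le q_v\le\frac{\sqrt D}{\theta},\qquad |\nabla q(a_v)\cdot e|\le4\beta q_v\quad\text{if }\|e\|_\infty\le2.\tag{9}$$

### 4.2. Counting the Heavy Classes

If $r=2$, place all heavy classes in one group. If $r=3$, divide them into groups within which the numbers $q_v$ differ by a factor of at most two. By (9), $O(\log n)$ groups suffice. We claim that every group $I$ satisfies

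$$|I|\le30\beta^2J.\tag{10}$$

Fix $w\in I$. Let $(c_v)_{v\in I}$ be any vector such that

$$\sum_{v\in I}c_v\,g(a_v)=0\qquad\text{for all }g\in\mathcal P_{r-1}.\tag{11}$$

Move each class of $I$ along the line joining it to $a_w$, while changing its weight:

$$p_v(t)=p_v+r\,c_v t,\qquad a_v(t)=a_v+\frac{c_v}{p_v}(a_w-a_v)\,t.\tag{12}$$

At $t=0$ the derivative of $R_S$ is

$$\sum_{v\in I}c_v\Big[(r-|S|)\,a_v^S+\sum_{i\in S}a_{w,i}\,a_v^{S\setminus\{i\}}\Big].$$

As a function of $a_v$, the bracket belongs to $\mathcal P_{r-1}$. The derivative is therefore zero. In other words, the $J$ conditions (11) preserve all $D$ moments to first order.

It follows that the second derivative of $\Lambda\sum R_S^2$ at $t=0$ is $2\Lambda\sum R_SR_S''$. This equals the second derivative of $-\sum_v p_v(t)\,q(a_v(t))$.

Put $e_v=a_w-a_v$ and $h_v(s)=q(a_v+se_v)$. Differentiating (6) twice and using (8), we find

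$$G''(0)=\sum_{v\in I}\frac{c_v^2}{p_v}\left[-\frac{r^2}{2}q_v-r\,h_v'(0)+\frac{\nabla^2\Phi(a_v)[e_v,e_v]}{\sqrt{p_v}}-h_v''(0)\right].\tag{13}$$

For $v=w$ we have $e_v=0$, and the bracket is at most $-2q_w$.

For $v\ne w$, the second and third terms of the bracket are at most $12\beta q_v$ and $8\beta^2q_v$, respectively. The last term involves second derivatives of $q$, which (8) does not bound directly. However, $h_v$ has degree at most three, and (9) controls its value and slope at both ends of $[0,1]$. For $r=2$,

$$-h_v''(0)=2h_v(0)-2h_v(1)+2h_v'(0)\le(2+8\beta)q_v.$$

For $r=3$,

$$-h_v''(0)=6h_v(0)-6h_v(1)+4h_v'(0)+2h_v'(1)\le(6+16\beta)q_v+8\beta q_w,\tag{14}$$

and the grouping ensures $q_w\le2q_v$. In both cases the bracket is at most $58\beta^2q_v$.

Since we are at a minimum, $G''(0)\ge0$. Writing $b_v=c_v\sqrt{q_v/p_v}$, we conclude that

$$b_w^2\le29\beta^2\sum_{v\ne w}b_v^2.\tag{15}$$

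The vectors $b$ arising from (11) form a subspace of $\mathbb R^I$ of codimension at most $J$, and this subspace does not depend on $w$. Let $\Pi$ be the orthogonal projection onto it. Take $b$ to be column $w$ of $\Pi$, so that $b_w=\sum_vb_v^2=\Pi_{ww}$. Then (15) reads

$$\Pi_{ww}^2\le29\beta^2\,\Pi_{ww}(1-\Pi_{ww}).$$

Hence $1-\Pi_{ww}\ge1/(30\beta^2)$ for every $w\in I$. These numbers sum to the codimension, which is at most $J$. This proves (10).

### 4.3. Making the Fit Exact

Discard the classes that are not heavy. Their total weight is at most $D\theta=\tau/2$. By (7), the moments $\sigma'_S$ of the remaining measure satisfy $|\sigma'_S-\sigma_S|\le\tau$. The unused mass is

$$1-\sigma'_\emptyset\ge\epsilon-\tau\ge\epsilon/2.$$

For nonempty $S$, Lemma 2 gives $E_P\,x^S=\sigma_S$. The numbers

$$z_S=\frac{\sigma_S-\sigma'_S}{1-\sigma'_\emptyset}$$

have absolute value at most $2\tau/\epsilon=1/(4J^2)$. Assign the unused mass to the star that Lemma 3 provides for these numbers.

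The result is a star that agrees with $P$ to order $r$. It has at most $30\beta^2J$ classes per group and at most $2^{r-1}J$ further classes. Since $J=O(n^{r-1})$, we have proved:

**THEOREM 2.** *There is an absolute constant $C$ such that, for $n\ge3$ and $0<\delta\le1/4$,*

$$\operatorname{star}_2(n,\delta)\le\frac{Cn\log^2n}{\delta^2},\qquad \operatorname{star}_3(n,\delta)\le\frac{Cn^2\log^3n}{\delta^2}.$$

## 5. DISTRIBUTIONS THAT NO SMALL-VALUED TREE CAN FIT

We now show that the factor $\delta^{-2}$ is necessary. In our examples the visible variables encode a short binary word $u$. The pair probabilities will force some hidden node to nearly determine $u$. The probabilities of order $r$ will force $u$ to take many values.

Let $r\ge2$ be arbitrary and $n$ large. Assume for now that

$$0\le\delta\le c_0(\log n)^{-(r+3)/2},\tag{16}$$

where $c_0$ is a sufficiently small constant.

### 5.1. The Encoding

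Let $k$ be the largest integer for which $m=2^k$ and $d=rk$ satisfy $2(rm+120d^2)\le n$. Then $m=\Theta(n)$ and $d=\Theta(\log n)$. The word $u=(u_1,\ldots,u_r)\in\mathbb F_2^d$ consists of $r$ blocks of length $k$.

Put $L=120d$. Choose nonzero *marked vectors* $\gamma_1,\ldots,\gamma_L\in\mathbb F_2^d$ so that fewer than $L/3$ of them, counted with multiplicity, lie in any subspace of codimension two. Independent uniform choices succeed with positive probability. Indeed, there are at most $4^d$ such subspaces, and Hoeffding's inequality bounds the failure probability for each by $e^{-L/72}<4^{-d}$. This is the usual random construction of a code that is list decodable from erasures (see Guruswami, 2003).

Let $\Gamma$ consist of the marked vectors, all nonzero vectors supported in a single block, and all nonzero vectors obtained from these by repeatedly deleting the last $1$. Then $|\Gamma|\le rm+Ld$.

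For each $\gamma\in\Gamma$ there is a $0,1$-valued visible variable $\xi_\gamma$, which encodes $\langle\gamma,u\rangle$ modulo two. If $\gamma$ has at least two ones, write $\gamma=\gamma'+\gamma''$, where $\gamma''$ is the unit vector at its last $1$. We then add a visible variable $\kappa_\gamma$, which encodes the carry $\xi_{\gamma'}\xi_{\gamma''}$. Every encoded word satisfies the integer equations

$$\xi_{\gamma'}+\xi_{\gamma''}-\xi_\gamma-2\kappa_\gamma=0.\tag{17}$$

Any remaining visible variables are set to zero.

Given an arbitrary assignment to the visible variables, we read $u$ from the variables indexed by unit vectors. We say that $\xi_\gamma$ is *wrong* if it differs from $\langle\gamma,u\rangle$.

Call a distribution *reliable* if each equation (17) fails with probability at most $36\delta$. Each $\xi_\gamma$ is linked to $u$ by at most $d$ of these equations. Under a reliable distribution it is therefore wrong with probability at most

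$$\eta=36d\delta.$$

By (16), we may assume that $L\eta\le1/200$.

Let $P$ be the $\delta$-noisy version of any distribution on encoded words. The left side of (17) is nonzero with probability at most $4\delta$, and its square is at most $9$. Its mean square is thus at most $36\delta$. This mean square depends only on second-order probabilities, and it bounds the probability of failure. Consequently, **every distribution that agrees with $P$ to order two is reliable.**

**LEMMA 4.** *If the leaves of a $\lambda$-valued causal tree have a reliable distribution, then $u$ lies in some fixed set of at most $4\lambda$ words with probability at least $0.99$.*

*Proof.* Put one mark on the leaf $\xi_{\gamma_t}$ for each $t=1,\ldots,L$. No leaf receives as many as $L/3$ marks. Choose a centroid $W$, that is, a node each of whose branches has at most $L/2$ marks. It must be an internal node.

The branches at $W$ can be divided into two sides with at least $L/3$ marks each. If one branch has that many, take it as one side. Otherwise, collect branches until their total first reaches $L/3$.

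The marked vectors on each side span a subspace of codimension at most one. The intersection of the two spans has codimension at most two. Let $\pi(u)$ list the inner products of $u$ with a basis of this intersection. Each fiber of $\pi$ has at most four elements.

There are functions $U_1$ and $U_2$, of the first and second side respectively, that both equal $\pi(u)$ whenever no marked variable is wrong. That event has probability at least $0.995$. Given $W$, the variables $U_1$ and $U_2$ are independent, so

$$\Pr(U_1=U_2\mid W)\le\max_z\Pr(U_1=z\mid W).$$

Let $z(W)$ attain the maximum. Then $\Pr(U_1=z(W))\ge0.995$, and hence $\Pr(\pi(u)=z(W))\ge0.99$. Since $z(W)$ takes at most $\lambda$ values, the lemma follows. ∎

### 5.2. The Counting Argument

Choose a set $H\subseteq\mathbb F_2^k$ of size

$$B=\min\left\{m,\ \left\lfloor\frac{c_1}{\delta^2\log^{r+3}n}\right\rfloor\right\},$$

with $B=m$ if $\delta=0$. The small constant $c_1$ is fixed below, and $c_0$ is then chosen so that $B\ge1$. Let

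$$Z=\{u:u_1+\cdots+u_r\in H\},\qquad K=|Z|=Bm^{r-1}.$$

A *signing* is a function $y:Z\to\{-1,1\}$, extended by zero outside $Z$. The next lemma says that, for at least half the signings, the mean of $y(u)$ can be estimated from probabilities of order $r$. It allows the errors in the encoding to depend on one another arbitrarily. The proof is in Appendix II.

**LEMMA 5.** *At least half of all signings $y$ take the value $1$ somewhere and admit a polynomial $F_y\in\mathcal P_r$ such that, under every reliable distribution,*

$$|E\,F_y-E\,y(u)|\le C\delta\sqrt B\,(\log n)^{(r+3)/2}.\tag{18}$$

Call these signings *good*. Fix $c_1$ so that the right side of (18) is at most $0.01$.

For a good $y$, let $\mu_y$ be uniform on $\{u:y(u)=1\}$. Let $P_y$ be obtained by encoding a word drawn from $\mu_y$ and applying the noise. Suppose that every $P_y$ agrees to order $r$ with the leaf distribution $Q_y$ of some $\lambda$-valued causal tree.

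Apply Lemma 4 to $Q_y$. Round the probabilities of the $4\lambda$ or fewer distinguished words down to multiples of $1/(400\lambda)$, and put all remaining mass on one word. The resulting distribution $\nu_y$ is within total variation distance $0.02$ of the law of $u$ under $Q_y$. It is described by a list of $400\lambda$ words, so there are at most $2^{400\lambda d}$ possibilities for $\nu_y$.

For any two good signings $y$ and $y'$,

$$|E_{\mu_{y'}}\,y-E_{\nu_{y'}}\,y|\le2d\delta+0.01+0.01+0.04\le0.07.\tag{19}$$

The first term accounts for noise in the bits of $u$. The next two come from applying (18) to $P_{y'}$ and $Q_{y'}$, which give $F_y$ the same expectation. The last accounts for rounding.

Now suppose that $\nu_y=\nu_{y'}$. Since $E_{\mu_y}y=1$, two applications of (19) give $E_{\mu_{y'}}y\ge0.86$. Thus at most $0.07K$ points have $y'=1$ and $y=-1$. By symmetry, $y$ and $y'$ differ at fewer than $K/4$ points.

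By Hoeffding's inequality, at most $2^Ke^{-K/8}$ signings are this close to a given one. There are at least $2^{K-1}$ good signings, so

$$2^{400\lambda d}\ge\tfrac12e^{K/8}.$$

It follows that $\lambda=\Omega(K/d)=\Omega(Bn^{r-1}/\log n)$.

This proves part (a) of the next theorem, and also part (b) in the range (16). When (16) fails, the expression (20) is $O(n^{r-1})$, and part (b) follows from (2).

**THEOREM 3.** *For each $r\ge2$ there are positive constants $c$ and $c_0$ such that, for all sufficiently large $n$, the quantity*

$$c\,\min\left\{\frac{n^r}{\log n},\ \frac{n^{r-1}}{\delta^2\log^{r+4}n}\right\}\tag{20}$$

*is a lower bound for*

(a) *$\operatorname{tree}_r(n,\delta)$, whenever $0\le\delta\le c_0(\log n)^{-(r+3)/2}$;*

(b) *$\operatorname{star}_r(n,\delta)$, whenever $0\le\delta\le1/4$.*

Here $1/\delta^2$ is read as infinity when $\delta=0$. Combining Theorems 2 and 3 with (2) gives:

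**COROLLARY.** *For $r\in\{2,3\}$ and $0\le\delta\le1/4$, the number $\operatorname{star}_r(n,\delta)$ is within a factor $(\log n)^{O(1)}$ of*

$$\min\{n^r,\ n^{r-1}/\delta^2\},$$

*uniformly in $\delta$. The same is true of $\operatorname{tree}_r(n,\delta)$ in the range (16).*

## 6. CONCLUSIONS AND OPEN QUESTIONS

For pairs and triplets, the worst-case size of a single hidden cause is governed by the noise level. Up to logarithmic factors, noise below $n^{-1/2}$ is of no help, and one value per fitted probability is needed. Above that level the requirement falls as $\delta^{-2}$, reaching the parameter count at constant noise. In the range (16), replacing the single cause by a tree saves at most a power of $\log n$.

The results have several limitations. The bounds under noise differ by logarithmic factors, and we do not know whether $\operatorname{star}_2(n,\delta)=O(n)$ for fixed $\delta>0$. The lower bound for trees does not cover constant noise, where trees might do substantially better than stars. The construction in Section 4 uses a minimizer of a nonconvex function, and we make no claim about the time needed to find one.

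The most interesting remaining question concerns $r\ge4$. The motion (12) still preserves all moments to first order, and Theorem 3 still applies. What fails is (14), since a quartic is not determined by its values and slopes at two points. We leave open whether a fixed amount of noise saves almost a factor of $n$ at every order.

## APPENDIX I: THREE ALGEBRAIC LEMMAS

### I.1. Proof of Lemma 1

The set $Z$ consists of all assignments whose counts $(N_A,N_B)$ are among

$$(0,4),\ (3,2),\ (6,0)\quad(f=0),\qquad (2,3),\ (5,1)\quad(f=1).$$

Let $g\in\mathcal P_2$ vanish on $Z$, and let $i$ and $j$ belong to the same group. Subtracting from $g$ its image under the exchange of $x_i$ and $x_j$ gives $(x_i-x_j)\ell$, where $\ell$ is affine in the other variables. The exchange preserves $Z$. Hence $\ell$ vanishes at every point of $Z$ with $x_i=1$ and $x_j=0$.

At such points with counts $(3,2)$, the remaining variables of each group include both a zero and a one, and they may be arranged in any order. So $\ell$ has equal coefficients within each group, and it is an affine function of the two counts. It vanishes at $(3,2)$, $(2,3)$ and $(5,1)$, which are not collinear. Therefore $\ell=0$.

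Thus $g$ is symmetric within each group, and on the cube it equals a polynomial of degree at most two in $N_A$ and $N_B$. This polynomial vanishes at three points of the line $f=0$, so it is divisible by $f$. The affine quotient vanishes at two points of the line $f=1$, so it is a multiple of $f-1$. ∎

### I.2. Proof of Lemma 2

Put $\rho=1-2\delta$ and $\rho'=1-\delta$. By (1), $E_P\,g$ is an average of values $g(a)$ with $a\in\{-\rho,\rho\}^n$. It suffices to treat one such $a$.

Let $z\in\{-\rho',\rho'\}^n$ have independent coordinates with means $a_i$. Each coordinate has variance $\rho'^2-\rho^2$. Define

$$\Psi(z)=\sum_{|S|\le r}\ \prod_{i\in S}\frac{-a_i(z_i-a_i)}{\rho'^2-\rho^2}.$$

The products $\prod_{i\in S}(z_i-a_i)$ with $|S|\le r$ form an orthogonal basis of $\mathcal P_r$. Checking on this basis gives

$$E\,g(z)=g(a),\qquad E\,\Psi(z)g(z)=g(0)\qquad(g\in\mathcal P_r).$$

Each factor in $\Psi$ has absolute value at most $\rho/(\rho'-\rho)\le1/\delta$. Hence $|\Psi|\le D\delta^{-r}=1/\epsilon$. The law of $z$, multiplied by $1-\epsilon\Psi$, is the required nonnegative measure. ∎

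### I.3. Proof of Lemma 3

Introduce unknowns $c_S\in[-1,1]$ for $1\le|S|\le r$. For each set $T$ with $|T|\le r-1$ and each $s\in\{-1,1\}^T$, form a class of weight $2^{-|T|}/J$ with

$$a_i=\begin{cases}s_i,& i\in T,\\ c_{T\cup\{i\}}\prod_{j\in T}s_j,& i>\max T,\\ 0,&\text{otherwise}.\end{cases}$$

Here $\max\emptyset=0$. The weights sum to one, and there are at most $2^{r-1}J$ classes.

Fix $T$ and a nonempty $S$, and average $a^S$ over $s$.

- If $S\subseteq T$, the average is zero.
- If $|S\setminus T|=1$, it is zero unless $T=S\setminus\{\max S\}$, in which case it is $c_S$.
- If $|S\setminus T|\ge2$, its absolute value is at most $\|c\|_\infty^2$.

Therefore

$$J\,E\,x^S=c_S+M_S(c),\qquad |M_S(c)|\le J\|c\|_\infty^2,$$

where each $M_S$ is a polynomial. The continuous map $c\mapsto Jz-M(c)$ sends the box $\|c\|_\infty\le1/(2J)$ into itself. By Brouwer's theorem it has a fixed point, and at that point $E\,x^S=z_S$ for every $S$. ∎

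## APPENDIX II: CONSTRUCTION AND ANALYSIS OF THE TEST POLYNOMIALS

### II.1. Bounds for a Random Signing

For real functions $f_1,\ldots,f_r$ on $\mathbb F_2^k$, put

$$Y(f_1,\ldots,f_r)=\sum_u y(u)\prod_{j=1}^rf_j(u_j).$$

Let $\|\cdot\|_2$ be the ordinary Euclidean norm, and let $\chi_\alpha(t)=(-1)^{\langle\alpha,t\rangle}$. A *line in direction $j$* is obtained by fixing every block except $u_j$. Each line contains exactly $B$ points of $Z$. Set

$$s=\sqrt{4rB\log(3m)},\qquad A=s\,(1+\log m)^{r/2}.$$

We claim that a uniformly random signing has the following two properties with probability tending to one as $m$ grows.

(i) $|Y(f_1,\ldots,f_r)|\le A\prod_j\|f_j\|_2$ for all $f_1,\ldots,f_r$.

(ii) On every line, in any direction $j$, $\;|\sum y(u)\chi_\alpha(u_j)|\le A$ for all $\alpha$.

Property (i) is a standard type of estimate for random tensors. We include the short proof.

Call a vector *flat of size $t$* if $t$ of its entries are $\pm t^{-1/2}$ and the rest vanish. Consider flat vectors of sizes $t_1,\ldots,t_r$, the largest being $t$. The sum defining $Y$ has at most $B\prod_jt_j/t$ nonzero terms, each of absolute value $(\prod_jt_j)^{-1/2}$. Hoeffding's inequality gives

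$$\Pr(|Y|>s)\le2e^{-s^2t/(2B)}=2(3m)^{-2rt}.$$

There are at most $(3m)^{rt}$ tuples with largest size $t$. Summing over $t\ge1$ shows that, with probability tending to one, $|Y|\le s$ on all flat tuples.

Now let $f$ be a unit vector whose entries have absolute values $\phi_1\ge\cdots\ge\phi_m$, and put $\phi_{m+1}=0$. Then $f$ is a combination of flat vectors with nonnegative coefficients $(\phi_t-\phi_{t+1})\sqrt t$. These coefficients sum to

$$\sum_t\phi_t\left(\sqrt t-\sqrt{t-1}\right)\le\sum_t\frac{\phi_t}{\sqrt t}\le\sqrt{1+\log m}.$$

Multilinearity now gives (i).

Property (ii) concerns $rm^r$ sums of $B$ independent signs. Each exceeds $s$ in absolute value with probability at most $2(3m)^{-2r}$, which proves the claim.

Only one signing never takes the value $1$. For large $n$, therefore, at least half of all signings satisfy (i) and (ii) and take the value $1$ somewhere.

### II.2. Proof of Lemma 5

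Fix such a signing. For $\alpha\ne0$, let $x_{j,\alpha}=(-1)^{\xi_\gamma}$, where $\gamma$ equals $\alpha$ in block $j$ and vanishes elsewhere. Put $x_{j,0}=1$. Define

$$f_j=\frac1m\sum_{\alpha\in\mathbb F_2^k}x_{j,\alpha}\,\chi_\alpha,\qquad F_y=Y(f_1,\ldots,f_r).$$

Distinct blocks involve distinct visible variables, so $F_y\in\mathcal P_r$.

Take any assignment, and let $u$ be the word read from it. Let $\omega_j$ be the number of wrong variables $x_{j,\alpha}$ divided by $m$, and put $\omega=\max_j\omega_j$. Fourier inversion gives

$$f_j=\mathbf 1_{u_j}+g_j,$$

where $\mathbf 1_{u_j}$ is the indicator of $u_j$, and $g_j$ is a sum of $\omega_jm$ distinct characters with coefficients $\pm2/m$. By orthogonality, $\|g_j\|_2=2\sqrt{\omega_j}$.

Expand $Y(f_1,\ldots,f_r)$ by multilinearity.

- The term containing no $g_j$ is $y(u)$.
- A term containing exactly one $g_j$ has absolute value at most $2A\omega$, by (ii).
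- A term containing $\ell\ge2$ of them has absolute value at most $A(2\sqrt\omega)^\ell\le2^\ell A\omega$, by (i).

Hence $|F_y-y(u)|\le3^rA\omega$ for every assignment.

Under a reliable distribution, $E\,\omega\le\sum_jE\,\omega_j\le r\eta=36rd\delta$. Since $d=O(\log n)$ and $A=O(\sqrt B\,(\log n)^{(r+1)/2})$, inequality (18) follows. ∎
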